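\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{axiom}[theorem]{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\dev}{\mathrm{dev}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\Lnll}{L_{\mathrm{nll}}}
\newcommand{\Lreg}{L_{\mathrm{reg}}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Unsupervised Recalibration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised recalibration (URC) estimates the class proportions in unlabeled data by minimizing a multinomial loss plus a smooth, possibly nonconvex regularizer. The main theorem of Ziegler and Czy\.z says that for large samples the minimizer exists, is unique and approaches the true proportions.

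We prove this theorem by two comparisons. Comparing a candidate with the truth gives existence and convergence. Comparing two minimizers with a slightly shifted copy of their midpoint gives uniqueness. The argument needs neither convexity nor Lagrange multipliers, and it treats interior and boundary points alike.

It also yields almost sure conclusions, and it covers cases in which the convexity claim of the original proof fails.
\end{abstract}

\section{Introduction}

A classifier is often deployed on a population whose class proportions differ from those it was trained on. The URC method of \citet{urc} estimates the new proportions from two ingredients:
\begin{enumerate}
    \item The \textbf{likelihood loss} measures how poorly a candidate vector of proportions explains the histogram of predictions seen in the field.
    \item The \textbf{regularization loss} measures how implausible that candidate was beforehand. It is smooth, but it may be nonconvex and may take the value $\infty$.
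\end{enumerate}
The estimate is the minimizer of their sum. The method rests on the theorem that this minimizer is eventually well defined and converges to the right answer \citep[last theorem of \S3.4]{urc}. Our aim is a short and complete proof of that result, which appears below as Theorem~\ref{thm:main}.

\subsection{Uniqueness without convexity}

The delicate part is uniqueness. The usual way to exclude two minimizers is to show that their midpoint is better than both. But if some predictions never occur in the field, the likelihood loss can be exactly flat between two candidates. A nonconvex regularizer can then make the midpoint \emph{worse} than both, however large the sample (Example~\ref{ex:flat}).

We therefore move the midpoint. Given two candidates $c\pm h$, take mass $h_i^2$ away from each coordinate $c_i$ and redistribute it according to the true proportions. This is always possible, since $h_i^2\le |h_i|\le c_i$. Averaging lowers the loss through the predictions that occur, and the shift lowers it by wasting less probability on those that do not. One Taylor expansion accounts for both gains.

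\subsection{Relationship to existing proofs}

The only earlier proof of the whole statement that we know is that of \citet{urc}. It asserts that the combined loss is convex on a neighborhood of the truth, confines the minimum using a second, nested neighborhood and a growth estimate, and introduces a third neighborhood for convergence. Here one inequality replaces the confinement argument, and the shifted midpoint replaces the convexity claim, which is false in Example~\ref{ex:flat}.

Later results concern convergence. \citet{garg} prove it for unregularized maximum likelihood with general calibrated predictors, using metric entropy. \citet{bayes} prove it for a Bayesian model that also estimates the confusion matrix. They assume that the true parameters lie in open simplices, and their statement does not address uniqueness. Our convergence step is classical. It is the comparison with the true parameter that goes back to \citet{wald}, combined with the Hellinger bound as in \citet{geer}. On a finite set it takes a few lines.

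\citet{grendar} study how zero counts can destroy uniqueness in constrained multinomial likelihood. A general route to local uniqueness under constraints is the theory of strong regularity \citep{robinson}, which applies an implicit function theorem to the Karush--Kuhn--Tucker system. The quadratic form in \eqref{eq:limit} plays the role of the strong second-order condition of that theory, but we use none of its results. Adding a second-order correction to a straight variation is also a familiar device in optimization \citep{bental}. Our contribution is the explicit correction \eqref{eq:shift} and the resulting uniqueness proof, which we have not seen elsewhere.

\section{Outline}

In \S\ref{sec:global} we set up the problem and prove the theorem. Apart from the strong law of large numbers, the proof uses only elementary calculus. In \S\ref{sec:kl} we treat the Kullback--Leibler regularizer, which is not smooth at the boundary. In \S\ref{sec:contra} we describe the limits of the result.

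\section{Global unsupervised recalibration}\label{sec:global}

Let $Y\in\{1,\dots,n\}$, with $n\ge2$, be the \textbf{label} of a sample, and let the random vector $C\in\mathbb R^n$ be the output of the \textbf{classifier}. Their joint law is $P_\dev$ during development and $P_\app$ during application. Every label has positive probability under $P_\dev$. We write $\|\cdot\|$ for the Euclidean norm and
\[
    \Delta=\{p\in[0,1]^n : p_1+\dots+p_n=1\}.
\]
The quantity to be estimated is the vector $p^*\in\Delta$ with $p^*_i=P_\app(Y=i)$. Some of its coordinates may be zero.

\subsection{Consistency assumption}

As in \citet{urc}, only the class proportions change between the two phases.

\begin{axiom}\label{ax:shift}
    For each $i$ with $p_i^*>0$, the law of $C$ given $Y=i$ is the same under $P_\dev$ and $P_\app$.
\end{axiom}

\subsection{Estimation by averaging}

\citet{urc} motivate URC with a preliminary theorem: the average prediction of a binary classifier understates the shift. This follows from an identity of \citet[\S3]{tasche}. We recall it for completeness and do not use it later.

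\begin{proposition}[Tasche]
    Suppose there are two labels, renamed $0$ and $1$, and that $C_1=P_\dev(Y=1\mid C)$. Put $a=P_\app(Y=1)$, $d=P_\dev(Y=1)$ and $\rho=\Var_\dev C_1/\Var_\dev Y$. Then
    \[
        \E_\app C_1=d+\rho\,(a-d).
    \]
    In particular, $a<d$ implies $a<\E_\app C_1\le d$, unless $C_1=Y$ almost surely under $P_\dev$.\footnote{The strict inequality in \citet{urc} needs this exception for perfect classifiers.}
\end{proposition}

\begin{proof}
    Since $Y$ takes two values, $\E_\dev(C_1\mid Y)$ is affine in $Y$, so it is the regression line. The hypothesis gives $\E_\dev C_1=d$ and $\Cov_\dev(C_1,Y)=\Var_\dev C_1$, so this line is $d+\rho\,(Y-d)$. Now average under $P_\app$, using Axiom~\ref{ax:shift}. Finally, $\Var_\dev Y-\Var_\dev C_1=\E_\dev (Y-C_1)^2$, so $0\le\rho<1$ unless $C_1=Y$ almost surely.
\end{proof}

\subsection{Estimation by minimizing a loss}

URC uses a histogram of the predictions in place of their average.

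\begin{definition}
    Let $A_1,\dots,A_m\subseteq\mathbb R^n$ be measurable \textbf{cells} such that, under both laws, $C$ almost surely lies in exactly one of them. Define the $m\times n$ matrix $M$ and the vector $v$ by
    \[
        M_{ji}=P_\dev(C\in A_j\mid Y=i),\qquad v_j=P_\app(C\in A_j).
    \]
\end{definition}

The columns of $M$ are probability vectors, and hence so is $Mp$ for every $p\in\Delta$. Axiom~\ref{ax:shift} and the law of total probability give $v=Mp^*$.

\begin{definition}
    Draw an i.i.d.\ sequence from $P_\app$, and let $k_j$ count how many of the first $N$ predictions lie in $A_j$. The \textbf{likelihood loss} $\Lnll\colon\Delta\to[0,\infty]$ is
    \[
        \Lnll(p)=-\log\Bigg(\binom{N}{k_1,\dots,k_m}\prod_{j=1}^m (Mp)_j^{k_j}\Bigg),
    \]
    with the conventions $0^0=1$ and $-\log0=\infty$.
\end{definition}

Once a regularizer is added, the loss need not be convex near $p^*$ for any sample size.

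\begin{example}[Birdwatcher's classifier]\label{ex:flat}
    A classifier tells crows, swifts and swallows apart without error, so $M$ is the $3\times3$ identity matrix. In winter only the crows remain, so $p^*=(1,0,0)$. With the regularizer $2-(p_2-p_3)^2$, the combined loss is
    \[
        -N\log p_1+2-(p_2-p_3)^2.
    \]
    For every $N$, this is strictly concave along each segment on which $p_1\in(0,1)$ is constant. Every neighborhood of $p^*$ in $\Delta$ contains such segments.
\end{example}

The theorem holds all the same.

\begin{theorem}\label{thm:main}
    Let $M$ have rank $n$. Let $\Lreg\colon\Delta\to[0,\infty]$ be a measurable function that is finite and $C^2$ on a neighborhood of $p^*$ in $\Delta$. Then, almost surely, the global minimizer of $\Lnll+\Lreg$:
    \begin{enumerate}
        \item exists and is unique for all sufficiently large $N$;
        \item converges to $p^*$ as $N\to\infty$;
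        \item is the maximum a posteriori estimate for the prior density proportional to $\exp(-\Lreg)$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Put $w=k/N$ and $J=\{j:v_j>0\}$. Almost surely $w\to v$ and no prediction falls in a cell outside $J$. Fix such a sample sequence, and take $N$ so large that $w_j>0$ on $J$. Up to a factor $N$ and an additive constant, the combined loss is
    \[
        F_N(p)=\sum_{j\in J}w_j\log\frac{w_j}{(Mp)_j}+\frac{\Lreg(p)}{N}.
    \]
    Let $U$ be a compact convex neighborhood of $p^*$ in $\Delta$ on which $\Lreg$ is $C^2$ and $(Mp)_j>0$ for all $j\in J$.

    \medskip\noindent\emph{Existence and convergence: compare with the truth.}
    The bound $\log x\le x-1$ at $x=\sqrt{b/a}$ gives $a\log(a/b)\ge 2a-2\sqrt{ab}$. As $\Lreg\ge0$, every $p\in\Delta$ with $F_N(p)\le F_N(p^*)$ therefore satisfies
    \begin{equation}\label{eq:truth}
        \sum_{j=1}^m\Big(\sqrt{w_j}-\sqrt{(Mp)_j}\Big)^2\le F_N(p)\le F_N(p^*)\longrightarrow0 .
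    \end{equation}
    So $Mp\to v=Mp^*$ uniformly over these $p$, and then $p\to p^*$ uniformly, because $M$ has a left inverse. For large $N$ they all lie in $U$, so the minimum of the continuous function $F_N$ on $U$ is global. Thus global minimizers exist, and all of them tend to $p^*$.

    \medskip\noindent\emph{Uniqueness: compare with a shifted midpoint.}
    Suppose that for infinitely many $N$ there are two global minimizers. Write them as $c\pm tu$ with $t>0$ and $\|u\|=1$, where $c,t,u$ depend on $N$. Then $c\to p^*$ and $t\to0$, and along a subsequence $u$ tends to a unit vector $z$. Note that $u^2:=(u_1^2,\dots,u_n^2)$ lies in $\Delta$, and put
    \begin{equation}\label{eq:shift}
        r=c+t^2\,(p^*-u^2).
    \end{equation}
    From $c\pm tu\in\Delta$ we get $t|u_i|\le c_i\le1$, and so $t^2u_i^2\le c_i$. Hence $r\in\Delta$, and for large $N$ the points $c\pm tu$ and $r$ lie in $U$. By minimality,
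    \[
        0\ \ge\ \frac{F_N(c+tu)+F_N(c-tu)-2F_N(c)}{t^2}+2\,\frac{F_N(c)-F_N(r)}{t^2}.
    \]
    By Taylor's theorem, the first quotient is the second derivative of $F_N$ in direction $u$ at a point $\xi$ between the minimizers. The second quotient is its first derivative in direction $u^2-p^*$ at a point $\eta$ between $r$ and $c$. The first two derivatives of $\Lreg$ are bounded on $U$, so
    \[
        0\ \ge\ \sum_{j\in J}w_j\frac{(Mu)_j^2}{(M\xi)_j^2}
        +2\sum_{j\in J}w_j\frac{v_j-\sum_iM_{ji}u_i^2}{(M\eta)_j}+O(1/N).
    \]
    Now $w$, $M\xi$ and $M\eta$ all tend to $v$. Since $\sum_{j\in J}v_j=1=\sum_{j=1}^m\sum_iM_{ji}z_i^2$, in the limit we obtain
    \begin{equation}\label{eq:limit}
        0\ \ge\ \sum_{j\in J}\frac{(Mz)_j^2}{v_j}+2\sum_{j\notin J}\sum_{i=1}^nM_{ji}z_i^2 .
    \end{equation}
    Every term is nonnegative, so every term vanishes. Thus $(Mz)_j=0$ for $j\in J$, and $M_{ji}z_i=0$ for $j\notin J$ and all $i$. Hence $Mz=0$, which contradicts the rank assumption. This proves parts 1 and 2.

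    \medskip\noindent\emph{Posterior.}
    The function $\exp(-\Lreg)$ is at most $1$ on $\Delta$ and positive on $U$, so it normalizes to a density with respect to Lebesgue measure on $\Delta$. By Bayes' rule the posterior density is proportional to $\exp(-\Lnll-\Lreg)$, which is largest exactly where the combined loss is smallest.
\end{proof}

\begin{example}[Birdwatcher's classifier, continued]
    Take the candidates $(1-2s,2s,0)$ and $(1-2s,0,2s)$ with $0<s<\frac12$. Their midpoint $c=(1-2s,s,s)$ is worse than either by $4s^2$. Moving on to $r=(1-2s+2s^2,\,s-s^2,\,s-s^2)$ leaves the regularizer unchanged and lowers the likelihood loss by at least $2Ns^2$. So $r$ beats both candidates as soon as $N\ge3$.
\end{example}

\begin{remark}
    Theorem~\ref{thm:main} contains the theorem of \citet{urc}.
    \begin{enumerate}
        \item They assume that $\Lreg$ is a nonnegative, possibly infinite $C^2$ function with $\Lreg(p^*)<\infty$, which implies our hypothesis. They take $m=n$ and remark that more cells may be used. We allow any $m\ge n$.
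        \item They conclude existence and uniqueness with probability tending to one, and convergence in probability. Both follow from the almost sure statements. Measurability is automatic, since for each $N$ the histogram takes finitely many values.
        \item We have corrected three slips of notation. First, $M$ is the transpose of their matrix, as their own equation $Mp^*=v$ requires. Second, the prior is $\exp(-\Lreg)$, where they print $\exp\Lreg$. Third, they write the domain as $[0,1]^n$, but $Mp$ is a probability vector only for $p\in\Delta$. On the whole cube, the unregularized formula would be minimized at $(1,\dots,1)$ whatever the data.
    \end{enumerate}
\end{remark}

\section{Extension to Kullback--Leibler regularization}\label{sec:kl}

In practice \citet{urc} regularize by a Kullback--Leibler divergence from the training proportions. The function $p_i\log p_i$ is not differentiable at $0$, so this choice is not covered by Theorem~\ref{thm:main} when a class is absent from the field. The conclusions remain true.

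\begin{proposition}
    Let $M$ have rank $n$, let $\lambda>0$, and let $d\in\Delta$ have positive coordinates. The conclusions of Theorem~\ref{thm:main} hold for $\Lreg(p)=\lambda\sum_ip_i\log(p_i/d_i)$ and every $p^*\in\Delta$.
\end{proposition}

\begin{proof}
    This regularizer is nonnegative and continuous on $\Delta$, which is all that the first and last steps of the proof above use. It is also strictly convex, and $\Lnll$ is convex. Their sum is almost surely finite at $p^*$, so it has at most one minimizer.
\end{proof}

\section{Contraindications}\label{sec:contra}

Like the original, Theorem~\ref{thm:main} treats $M$ as known and concerns only global minimizers. Its conclusions can fail in either of the following situations.
\begin{enumerate}
    \item The rank of $M$ is less than $n$.

    If all columns of $M$ agree and $\Lreg=0$, every point of $\Delta$ is a minimizer.

    \item The regularizer is only $C^1$.

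    Let $M$ be the $2\times2$ identity matrix, $p^*=(\frac12,\frac12)$, $x=p_1-p_2$ and $\Lreg=1-|x|^{3/2}$. Whenever $k_1=k_2$, the combined loss is $-\frac N2\log(1-x^2)-|x|^{3/2}$ plus a constant. This function is even and is not minimal at $0$, so it has at least two minimizers. By recurrence of the simple random walk, $k_1=k_2$ almost surely happens infinitely often. Thus the almost sure form of part 1 fails.
\end{enumerate}

\section{Summary}

The main theorem of unsupervised recalibration follows from comparing the combined loss at its minimizers with its value at two points:
\begin{itemize}
    \item The truth $p^*$ gives existence and convergence, through \eqref{eq:truth}.
    \item The shifted midpoint $c+t^2(p^*-u^2)$ gives uniqueness, through \eqref{eq:limit}.
\end{itemize}
Neither comparison requires the loss to be convex, every class to be present, or every cell to be observed.

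\end{document}
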